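# The Smallest Bias of Bounded Reward Modification under History-Dependent User Attention

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A music app logs a complete play whenever its listener is distracted. Zhang et al. (KDD 2022) correct these false positives with a modified reward that is unbiased and lies in $[0,1]$, but its weight contains the relevance probability that is being learned. We ask how small the bias can be without that knowledge.

Consider repeated plays of one song whose relevance probability is at least $\varepsilon$. The attention probabilities $p_t$ are known, bounded away from 1, and may depend arbitrarily on the listening history. The log has bounded length and ends when $\sum_t p_t/(1-p_t)$ reaches a budget $J$. We prove that the smallest worst-case bias of a $[0,1]$-valued reward is
$$\exp\{-(\pi^2/8+o(1))\,\varepsilon^2J\}$$
as $\varepsilon\to0$ and $\varepsilon^2J/\log(1/\varepsilon)\to\infty$, uniformly over attention dynamics. The lower bound covers every such reward, and an explicit reward attains it. Clipping the inverse-propensity estimate gives only $1/2$ in place of $\pi^2/8$, even under constant attention.

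## KEYWORDS

user attention bias, reward modification, range-preserving estimation, lower bound

## 1 INTRODUCTION

Streaming services learn what listeners like from the songs they finish and the songs they skip. A skip is reliable evidence of dislike, while a finished song may only mean that nobody was listening. The chance of such a false positive also changes over time: attention fades during uninterrupted playback and returns when the listener acts.

Zhang et al. [13] named this effect *user attention bias* and proposed the Neural Dueling Bandit (NDB) to counteract it. Their modified reward has two useful properties. It is unbiased for relevance (their Theorem 4.1). It also lies in $[0,1]$, which lets NDB compare it with a reciprocal rank and is used in Eq. (9) of their regret proof.

However, unbiasedness holds when the weight is computed from the *true* relevance probability, and the algorithm substitutes a prediction. Inverse-propensity weighting avoids this circularity but produces negative rewards, and clipping them brings bias back. So how close to unbiased can a bounded reward be if it is computed from the log alone?

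One might expect clipping to be essentially optimal. Its bias is governed by the probability that the log looks as if relevance were negative, and on such logs a bounded reward has to be too high. We show that this error can be cancelled to a much smaller level.

In this paper, we find the optimal exponent for a single song with a small relevance floor and known attention probabilities bounded away from 1. We propose the Minimum-Phase Reward (MPR), bound its bias (Theorem 4.1), and prove a matching lower bound for all $[0,1]$-valued rewards (Theorem 5.1). Both bounds hold at finite budgets, and neither assumes independent or stationary feedback. In the limit of small floor and small target bias, MPR needs $4/\pi^2\approx41\%$ of the plays that clipping needs under constant attention.

## 2 RELATED WORK

**Debiasing implicit feedback** usually relies on inverse-propensity weighting, often followed by clipping [11]. Dai et al. [3] continued the work of [13] by estimating attention through sequential positive-unlabeled learning. The closest bias guarantee in learning is that of Kiryo et al. [8]. They clip an unbiased risk estimator at zero and show by concentration that its bias decays exponentially when the clipped term has a mean bounded away from zero. They give no lower bound over all non-negative estimators.

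**Range-preserving estimation** goes back to Hoeffding [5], who showed that unbiasedness can be incompatible with staying in the parameter's range. Under constant attention, our problem is the fixed-budget version of the linear Bernoulli factory [7]. With no cap on the number of samples, exact unbiasedness is possible. Nacu and Peres [9] obtained exponential tails for that number, using Hoeffding-type bounds for a clipped linear function, and Huber [6] found its optimal mean up to a constant factor. We impose a hard budget, allow history-dependent coins, and obtain the sharp constant in the exponent. We know of no earlier publication giving this constant, even for constant attention.

**Analytic tools** in our proofs are classical. MPR combines the Poisson estimator of an exponential [1], deconvolution for unbiased estimation [12], and minimum-phase filters, also called outer functions [2, 4]. Complex analysis has given sharp statistical lower bounds elsewhere, for example in population recovery [10].

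## 3 PROBLEM FORMULATION

### 3.1 Feedback under History-Dependent Attention

Fix a user and a song with unknown **relevance probability** $\rho$. Before the $t$-th play we have observed a history $\mathcal F_{t-1}$. It contains the earlier feedback and any side observations, such as session boundaries, whose conditional laws do not depend on $\rho$.

The **attention probability** $p_t\in(0,\bar p]$ is a known function of this history, where $\bar p<1$. The **feedback** $c_t$ is 0 for a skip and 1 for a complete play. As in Eq. (2) of [13],
$$\Pr\{c_t=0\mid\mathcal F_{t-1}\}=p_t(1-\rho).\tag{1}$$

The log ends at a bounded stopping time $n$. Its **information** is
$$\mathcal I=\sum_{t\le n}j_t,\qquad j_t=\frac{p_t}{1-p_t},$$
where $j_t$ is the Fisher information of $c_t$ at $\rho=0$. Put $L=1/(1-\bar p)$. A log that ends as soon as its information reaches $J$ satisfies $J\le\mathcal I\le J+L$.

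**Table 1: Main notation.**

| Symbol | Meaning |
|---|---|
| $\rho,\ \varepsilon$ | Relevance probability and its known floor |
| $p_t,\ j_t$ | Attention probability and information of play $t$ |
| $J,\ \Lambda$ | Information budget, and $\Lambda=\varepsilon^2J$ |
| $C,\ c,\ \varepsilon_0$ | Positive constants depending only on $\bar p$; $C$ and $c$ may change between lines |

### 3.2 Bias of a Bounded Reward

A **bounded reward** is a possibly randomized function $r\in[0,1]$ of the log. It may use $\varepsilon$, $J$ and the attention model, but not $\rho$. Its worst-case bias is
$$\operatorname{Bias}_\varepsilon(r)=\sup_{\rho\in[\varepsilon,1]}|\mathbb E_\rho r-\rho|.$$
The reward that NDB computes, $c_t/[p_t+(1-p_t)/f]$ with a learned prediction $f\in(0,1)$, is an example.

The **inverse-propensity reward** is $\hat c_t=1-(1-c_t)/p_t\in\{1,-1/j_t\}$. By Eq. (1),
$$\mathbb E[\hat c_t\mid\mathcal F_{t-1}]=\rho,\qquad j_t\,\mathbb E[\hat c_t^2\mid\mathcal F_{t-1}]=1-\rho+j_t\rho\le L,\qquad |j_t\hat c_t|\le L.\tag{2}$$

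For a budget $I$, let $Y(I)=\sum_tw_t\hat c_t$, where $w_t=j_t/I$ until the weights reach 1 and the last weight is reduced so that their sum is exactly 1. Then $Y(I)$ is unbiased and at most 1. The **clipped reward** is $\max\{0,Y(I)\}$.

## 4 MPR: THE PROPOSED APPROACH

### 4.1 Approach Overview

MPR has three parts. A *pilot test* sends songs with large relevance to the clipped reward. For the other songs, a *random clock* gives unbiased estimates of $e^{i\xi\rho}$ at all frequencies $\xi$, whatever the attention dynamics. A *minimum-phase filter* then combines these estimates into a reward.

The parameters are
$$\eta=\sqrt\varepsilon,\qquad J_1=(1-3\eta)J,\qquad s^2=\frac{(1+\eta)(1+2L\eta)}{J_1},$$
$$\beta=2s,\qquad d=\varepsilon-\beta,\qquad \xi_0=\frac{\pi d}{2s^2},\qquad N=\frac{s^2\xi_0^2}{2}=\frac{\pi^2d^2}{8s^2}.$$

### 4.2 Frequency Estimation with a Random Clock

Number the plays after the pilot test from 1. Put $\lambda_t=j_t/J_1$ and $x_t=\lambda_t\hat c_t$. Draw independent standard exponential variables $E_t$, and let $\tau$ be the first $t$ with $\sum_{k\le t}\lambda_kE_k>1$. Define
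$$X=\sum_{t<\tau}x_t,\qquad Z(\xi)=\prod_{t<\tau}(1+i\xi x_t).$$
If plays are available until the clock stops, then $\mathbb EZ(\xi)=e^{i\xi\rho}$ exactly (Lemma A.2).

### 4.3 Reward Modification using a Minimum-Phase Filter

For $\operatorname{Im}\omega>0$, define
$$\psi(\omega)=\frac1\pi\int_{-1}^1\frac{t\,dt}{t-\omega},\qquad \Psi(\omega)=\int_0^\omega\psi(z)\,dz,$$
and use boundary values on the real line. The filter is $H(\xi)=\exp\{2iN\Psi(\xi/\xi_0)\}$, and its truncation is $H_0(\xi)=H(\xi)\mathbf 1\{|\xi|\le\xi_0\}$. Set
$$\tilde r=\frac{X+\beta}{2}+\frac1{2\pi}\int_{\mathbb R}\frac{1-\operatorname{Re}[H_0(\xi)e^{-i\xi\varepsilon}Z(\xi)]}{\xi^2}\,d\xi.\tag{3}$$

If the bracket were $e^{i\xi(X-\beta)}$, Eq. (3) would equal $\max\{X,\beta\}$. The modulus of $H$ offsets the growth of $Z$ and keeps $\tilde r$ close to this value. The phase of $H$ makes it holomorphic and bounded in the upper half-plane, which removes all bias except that due to truncation.

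### 4.4 Algorithm and Guarantee

**Algorithm 1: Minimum-Phase Reward (MPR)**

1. Compute $Y(\eta J)$ and discard the plays it used.
2. If $Y(\eta J)>\eta$, return $\max\{0,Y(J_1)\}$, computed on the remaining plays.
3. Otherwise run the clock on the remaining plays. If the log ends before play $\tau$, return 0.
4. Return the projection of $\tilde r$ onto $[0,1]$.

**Theorem 4.1 (Bias Upper Bound).** *Let $0<\varepsilon\le\varepsilon_0$ and $\Lambda\ge\log(1/\varepsilon)$. In the model of Section 3.1, if $\mathcal I\ge J$ almost surely, then MPR satisfies*
$$\operatorname{Bias}_\varepsilon(r)\le\exp\Big\{-\frac{\pi^2}{8}\Lambda+C\big(\sqrt\varepsilon\,\Lambda+\sqrt\Lambda\big)\Big\},$$
*and $\mathbb E_\rho(r-\rho)^2\le C/J$ for every $\rho\in[\varepsilon,1]$.*

## 5 DISCUSSION

**Optimality analysis.** No relevance predictor, weight formula or cutoff rule that yields a bounded reward can improve the leading term.

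**Theorem 5.1 (Bias Lower Bound).** *Let $0<\varepsilon\le\varepsilon_0$ and $\Lambda\ge\log(1/\varepsilon)$. In the model of Section 3.1, if $\mathcal I\le J$ almost surely, then every bounded reward satisfies*
$$\operatorname{Bias}_\varepsilon(r)\ge\exp\Big\{-\frac{\pi^2}{8}\Lambda-C\big(\varepsilon\Lambda+\sqrt{\Lambda\log(1/\varepsilon)}\big)\Big\}.$$

Applying Theorem 4.1 with $J$ and Theorem 5.1 with $J+L$ gives the main result.

**Corollary 5.2 (Sharp Exponent).** *Fix $\bar p<1$ and let $J\le\mathcal I\le J+L$ almost surely. As $\varepsilon\to0$ and $\varepsilon^2J/\log(1/\varepsilon)\to\infty$,*
$$\inf_r\operatorname{Bias}_\varepsilon(r)=\exp\{-(\pi^2/8+o(1))\,\varepsilon^2J\},$$
*uniformly over attention models.*

**Remark 1.** The corollary holds for each attention model separately. Decay within sessions and recovery after skips determine how long it takes to collect information $J$. They have no further effect on the leading exponent.

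**Role of the relevance floor.** Without a floor, the bias has the same order as the standard error.

**Proposition 5.3 (No Floor).** *Let $J\ge1$. If $\mathcal I\le J$ almost surely, every bounded reward has $\operatorname{Bias}_0(r)\ge1/(30\sqrt{LJ})$. If $\mathcal I\ge J$ almost surely, the reward $\max\{0,Y(J)\}$ has $\operatorname{Bias}_0\le\sqrt{L/J}$.*

**Difference with clipping.** Take $n$ plays with constant attention $p$, so that $J=np/(1-p)$. At $\rho=\varepsilon$, the clipped reward has bias $\mathbb E(S/(np)-1)_+$, where $S\sim\mathrm{Bin}(n,p(1-\varepsilon))$. By Cramér's theorem, its negative logarithm is asymptotic, as $n\to\infty$, to
$$n\,\mathrm{KL}\big(p\,\|\,p(1-\varepsilon)\big)=(1/2+O(\varepsilon))\Lambda.$$
For small $\varepsilon$, the optimal exponent is therefore larger by a factor approaching $\pi^2/4\approx2.47$.

**Scope.** Our results concern the unbiasedness guarantee of [13] and make no claim about regret. The lower bound still applies if attention must be estimated, whereas MPR needs its true values. Models in which other songs carry information about $\rho$ are outside our setting. The lower-order terms are not optimized, and we do not claim a practical gain at small budgets.

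## 6 CONCLUSION

With a hard information budget and attention bounded away from 1, a bounded reward computed from the log cannot be exactly unbiased. For known attention, a small relevance floor and a large budget, we determined how close it can come. The optimal exponent is $(\pi^2/8+o(1))\varepsilon^2J$ for every history-dependent attention model, and MPR attains it.

## A APPENDIX: DETAILED PROOFS

We use two standard facts about the upper half-plane [4, Chapters I–II]. A bounded harmonic function is the Poisson integral of its boundary values. A bounded holomorphic function $f$ satisfies, for $\sigma>0$,
$$\log|f(i\sigma)|\le\frac1\pi\int_{\mathbb R}\frac{\sigma\log|f(t)|}{t^2+\sigma^2}\,dt.\tag{4}$$

In the proofs of the two theorems, $\varepsilon_0$ is sufficiently small, so $\Lambda$ and $J$ are large.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *The functions $\psi$ and $\Psi$ have the following properties.*

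(a) *In the upper half-plane, $|\operatorname{Im}\psi|\le1$ and $\operatorname{Re}\psi\le2/\pi$. Also $\psi(i\sigma)=\frac2\pi(1-\sigma\arctan\frac1\sigma)$.*

(b) *For real $|t|<1$, $\psi(t)=\frac2\pi(1-t\operatorname{artanh}t)+it$. For real $|t|>1$, $\psi(t)$ is real and negative.*

(c) *$\Psi$ is bounded and continuous on the closed half-plane, analytic near 0, and has $\operatorname{Im}\Psi\ge0$. For real $t$, $\operatorname{Im}\Psi(t)=\min\{t^2,1\}/2$. For real $|t|\le1$, $|\Psi(t)-2t/\pi|\le t^2$.*

*Proof.* Integration gives
$$\psi(\omega)=\frac2\pi+\frac\omega\pi\log\frac{\omega-1}{\omega+1},$$
with the argument in $(0,\pi)$. This yields the formulas in (a) and (b), and $\psi(t)=\frac2\pi(1-t\operatorname{artanh}\frac1t)<0$ for $|t|>1$.

The function $\operatorname{Im}\psi$ is the Poisson integral of $t\mathbf 1\{|t|<1\}$, so its modulus is at most 1. Moreover,
$$\pi\operatorname{Re}\psi-2=\operatorname{Re}\omega\,\log\Big|\frac{\omega-1}{\omega+1}\Big|-\operatorname{Im}\omega\,\arg\frac{\omega-1}{\omega+1}\le0.$$

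The singularities of $\psi$ at $\pm1$ are logarithmic, and $\psi=O(|\omega|^{-2})$ at infinity. Hence $\Psi$ is bounded and continuous. The formula in (b) continues analytically to the unit disc. Integrating (b) gives $\operatorname{Im}\Psi$ on the real line, and the Poisson formula then gives $\operatorname{Im}\Psi\ge0$.

Finally, $\int_0^1u\operatorname{artanh}u\,du=1/2$. For $|t|\le1$ this gives $\int_0^{|t|}u\operatorname{artanh}u\,du\le t^2/2$, so $|\Psi(t)-2t/\pi|\le(1/2+1/\pi)t^2$. □

Below, $\mathbb E_t$ conditions on the history before play $t$ and on $E_1,\dots,E_{t-1}$. For the analysis, we continue the log indefinitely with fictitious plays of attention $\bar p$. Then $\tau<\infty$ almost surely, and $X$, $Z$ and $\tilde r$ are always defined.

**Lemma A.2 (Random Clock).** *Let $y_t$ be a function of $c_t$ and the history before play $t$.*

(a) *If $y_t\ge-1$ and $\mathbb E_ty_t\le m\lambda_t$ for a real constant $m$, then $\mathbb E\prod_{t<\tau}(1+y_t)\le e^m$.*

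(b) *$\mathbb EZ(\xi)=e^{i\xi\rho}$ for all real $\xi$, and $\mathbb EX=\rho$.*

*Proof.* Put $R_k=1-\sum_{t\le k}\lambda_tE_t$ and
$$M_k=\begin{cases}e^{mR_k}\prod_{t\le k}(1+y_t),&k<\tau,\\ \prod_{t<\tau}(1+y_t),&k\ge\tau.\end{cases}$$
For $R\ge0$, $\lambda>0$ and any complex $m$,
$$e^{-R/\lambda}+(1+m\lambda)\int_0^R\lambda^{-1}e^{-u/\lambda}e^{m(R-u)}\,du=e^{mR}.$$
The first term is the probability that the clock stops at the next step, given remaining time $R$. Since $E_t$ and $c_t$ are conditionally independent, $M_k$ is a non-negative supermartingale in case (a). Fatou's lemma proves (a).

For (b), take $y_t=i\xi x_t$ and $m=i\xi\rho$. Then $M_k$ is a martingale dominated by $\prod_{t<\tau}(1+|\xi x_t|)$. This product is integrable by (a), because $\mathbb E_t|\hat c_t|\le2$. Dominated convergence gives $\mathbb EZ(\xi)=e^{i\xi\rho}$.

For $0<|\xi|\le1$ we have $|Z(\xi)-1|/|\xi|\le\prod_{t<\tau}(1+|x_t|)$. We may therefore differentiate at 0, which gives $\mathbb EX=\rho$. □

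We record two consequences of the inequality $e^y\le1+y+y^2$ for $|y|\le1$.

First, suppose $|z_t|\le B$, $\mathbb E_tz_t\le m\lambda_t$ and $\mathbb E_tz_t^2\le w\lambda_t$. Lemma A.2(a) with $y_t=e^{\kappa z_t}-1$, followed by Markov's inequality, gives
$$\mathbb Ee^{\kappa\sum_{t<\tau}z_t}\le e^{\kappa m+\kappa^2w},\qquad \Pr\Big\{\sum_{t<\tau}z_t\ge m+\Delta\Big\}\le e^{-\Delta^2/(4w)}\tag{5}$$
for $0\le\kappa\le1/B$ and $0\le\Delta\le2w/B$.

Second, the weights of $Y(I)$ are predictable and sum to 1. By Eq. (2), $\mathbb E_t(w_t\hat c_t)^2\le w_tL/I$, and $\mathbb E_te^{\kappa w_t\hat c_t}\le\exp\{w_t(\kappa\rho+\kappa^2L/I)\}$ for $|\kappa|\le I/L$. Hence, for $0\le\Delta\le2$,
$$\mathbb E(Y(I)-\rho)^2\le L/I,\qquad\Pr\{\pm(Y(I)-\rho)\ge\Delta\}\le e^{-I\Delta^2/(4L)}.\tag{6}$$

### A.2 Proof of Theorem 4.1

The parameters satisfy $\beta\le\varepsilon/2$, $\xi_0\ge1$, $N\ge1$ and
$$\frac{\pi^2}{8}\Lambda-C(\eta\Lambda+\sqrt\Lambda)\le N\le\frac{\pi^2}{8}\Lambda.\tag{7}$$

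The pilot uses information at most $\eta J+L\le2\eta J$. At least $(1-2\eta)J\ge(1+\eta)J_1$ remains. In Steps 1–3 we condition on the pilot and assume $\varepsilon\le\rho\le2\eta$.

**Step 1: the range of $\tilde r$.** Put
$$V=\sum_{t<\tau}x_t^2,\qquad A=\max\{1,V/s^2\},\qquad K(\xi)=H_0(\xi)e^{-i\xi d}Z(\xi)e^{-i\xi X}.$$
Since $|u|=\frac1\pi\int_{\mathbb R}(1-\cos\xi u)\xi^{-2}d\xi$ and $\varepsilon=d+\beta$, Eq. (3) becomes
$$\tilde r=\max\{X,\beta\}+\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Re}[(1-K(\xi))e^{i\xi(X-\beta)}]}{\xi^2}\,d\xi.$$

Let $|\xi|\le\xi_0$. Lemma A.1(c) and the identity $d=4N/(\pi\xi_0)$ give
$$|H(\xi)|=e^{-s^2\xi^2/2},\qquad|2N\Psi(\xi/\xi_0)-\xi d|\le s^2\xi^2.$$
Also $|\log(1+iy)-iy|\le y^2/2$ for real $y$. Thus $K(\xi)=e^k$, where
$$\operatorname{Re}k\le(V-s^2)\xi^2/2\le N(A-1),\qquad |k|\le(s^2+V/2)\xi^2.$$

The inequality $|1-e^k|\le\min\{2,|k|\}\max\{1,|e^k|\}$ now yields
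$$|1-K(\xi)|\le2Ae^{N(A-1)}\min\{1,s^2\xi^2\}.$$
This also holds for $|\xi|>\xi_0$, where $K=0$ and $s^2\xi^2\ge1$. Since $\int_{\mathbb R}\min\{1,s^2\xi^2\}\xi^{-2}d\xi=4s$, we conclude that
$$|\tilde r-\max\{X,\beta\}|\le\frac1{2\pi}\int_{\mathbb R}\frac{|1-K(\xi)|}{\xi^2}\,d\xi\le\beta Ae^{N(A-1)}.\tag{8}$$

**Step 2: the output is almost always $\tilde r$.** Let $G$ be the event
$$\sum_{t<\tau}\lambda_t<1+\eta,\qquad V\le s^2,\qquad X\le1/2.$$
On $G$, play $\tau$ lies within the real log, and Eq. (8) gives $\tilde r\in[0,1]$. So lines 3–4 of Algorithm 1 return $r=\tilde r$.

Put $\mu=(1+2L\eta)/J_1$, so that $s^2=(1+\eta)\mu$. By Eq. (2), we may apply Eq. (5) with these values:

| $z_t$ | $B$ | $m$ | $w$ | $\Delta$ |
|---|---|---|---|---|
| $\lambda_t$ | $L/J_1$ | $1$ | $L/J_1$ | $\eta$ |
| $x_t^2$ | $L^2/J_1^2$ | $\mu$ | $L^2\mu/J_1^2$ | $\eta\mu$ |
| $\pm x_t$ | $L/J_1$ | $\pm\rho$ | $L/J_1$ | $1/4$ |

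The tail bounds give $\Pr(G^c)\le3e^{-c\eta^2J}=3e^{-c\Lambda/\varepsilon}$. The last row with $\kappa=\sqrt J$ gives $\mathbb E(X-\rho)^2\le C/J$.

In the second row take $\kappa=2(N+1)/s^2$, which is allowed because $\kappa B\le C\varepsilon^2\le1$. Then
$$\mathbb E\big[(Ae^{N(A-1)})^2\big]\le\mathbb Ee^{\kappa V}\le e^{2\kappa\mu}\le e^{4(N+1)}.$$
By Eq. (8), $\mathbb E\tilde r^2\le e^{C\Lambda}$. Cauchy–Schwarz now gives
$$|\mathbb Er-\mathbb E\tilde r|\le\mathbb E[(1+|\tilde r|)\mathbf 1_{G^c}]\le e^{-c\Lambda/\varepsilon}.\tag{9}$$

**Step 3: the mean of $\tilde r$.** Eq. (8) and the moment bounds above justify Fubini's theorem in Eq. (3). Put $\varphi(\xi)=H(\xi)e^{i\xi(\rho-\varepsilon)}$. Lemma A.2(b) gives
$$\mathbb E\tilde r=\frac{\rho+\beta}{2}+\frac1{2\pi}\int_{\mathbb R}\frac{1-\operatorname{Re}\varphi(\xi)}{\xi^2}\,d\xi+\frac1{2\pi}\int_{|\xi|>\xi_0}\frac{\operatorname{Re}\varphi(\xi)}{\xi^2}\,d\xi.$$

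Because $\rho\ge\varepsilon$ and $\operatorname{Im}\Psi\ge0$, the function $\varphi$ is holomorphic with $|\varphi|\le1$ in the upper half-plane. It is real on the imaginary axis, and $\varphi(0)=1$. The Poisson formula gives
$$\frac{1-\varphi(i\sigma)}{\sigma}=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\varphi(\xi)}{\xi^2+\sigma^2}\,d\xi.$$

As $\sigma\downarrow0$, the left side tends to $-i\varphi'(0)=d+\rho-\varepsilon=\rho-\beta$. By monotone convergence, the first two terms of $\mathbb E\tilde r$ therefore sum to $\rho$. In the third term $|\varphi|=e^{-N}$, so
$$|\mathbb E\tilde r-\rho|\le\frac{e^{-N}}{\pi\xi_0}\le e^{-N}.\tag{10}$$

**Step 4: combining the branches.** Given the pilot, lines 3–4 have bias at most $e^{-N}+e^{-c\Lambda/\varepsilon}$ when $\rho\le2\eta$, by Eqs. (9) and (10). When $\rho\ge\eta/2$, Eq. (6) and Cauchy–Schwarz bound the bias of line 2 by
$$\mathbb E\big[|Y(J_1)-\rho|\,\mathbf 1\{Y(J_1)<0\}\big]\le e^{-c\Lambda/\varepsilon}.$$

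Again by Eq. (6), the pilot selects a branch whose condition on $\rho$ fails with probability at most $e^{-\eta^3J/(16L)}=e^{-c\Lambda/\sqrt\varepsilon}$. The total bias is thus at most $2e^{-N}$, and Eq. (7) gives the first claim.

For the second claim, line 2 has mean squared error at most $L/J_1$. In lines 3–4, $|r-\rho|\le|X-\rho|+\beta$ on $G$, which contributes at most $C/J$. The exceptional events have total probability at most $Ce^{-c\Lambda/\sqrt\varepsilon}\le C\varepsilon^2/\Lambda=C/J$. □

### A.3 Proof of Theorem 5.1

Averaging over internal randomness, assume that $r$ is deterministic. Let $\delta=\operatorname{Bias}_\varepsilon(r)$ and substitute $\rho=1-e^{-\zeta}$.

For complex $\zeta$, give a skip the weight $p_te^{-\zeta}$ and a complete play the weight $1-p_te^{-\zeta}$. Leave the laws of the side observations unchanged. Let $P(\zeta)$ be the integral of $r$ against the resulting complex measure on logs. It is a polynomial in $e^{-\zeta}$, and it equals $\mathbb E_\rho r$ for real $\zeta\ge0$. Put
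$$D(\zeta)=P(\zeta)-1+e^{-\zeta},\qquad\varepsilon_1=-\log(1-\varepsilon)\le\varepsilon+\varepsilon^2.$$

**Step 1: three bounds on $D$.** By the definition of $\delta$,
$$|D(\zeta)|\le\delta\quad\text{for real }\zeta\ge\varepsilon_1.\tag{11}$$

At $\zeta=-\varepsilon^2$ all weights are still non-negative. Hence $P(-\varepsilon^2)\ge0$, and
$$D(-\varepsilon^2)\ge\varepsilon^2.\tag{12}$$

Now let $\zeta=x+iy$ with $x\ge-\varepsilon$, and put $q_t=p_te^{-x}<1$. The moduli of the two weights at play $t$ sum to
$$S_t=q_t+\sqrt{(1-q_t)^2+2q_t(1-\cos y)}\le1+\frac{q_ty^2}{2(1-q_t)}\le e^{(1+C\varepsilon)j_ty^2/2}.$$

Dividing the moduli by $S_t$ defines a probability law on logs, and $|P(\zeta)|$ is at most the expectation of $\prod_tS_t$ under that law. This law has the same null sets as the true law at any $\rho\in(0,1)$, so $\mathcal I\le J$ still holds. With $J_+=(1+C\varepsilon)J$, we obtain
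$$|D(x+iy)|\le4e^{J_+y^2/2}\quad\text{for }x\ge-\varepsilon.\tag{13}$$

**Step 2: a change of variable.** Set
$$\sigma=\frac14\sqrt{\frac{\log(1/\varepsilon)}{\Lambda}}\le\frac14,\qquad h=\frac{\varepsilon_1+\varepsilon^2}{\psi(i\sigma)},\qquad f(\omega)=D\big(\varepsilon_1-h\psi(\omega)\big).$$

Lemma A.1(a) gives $\psi(i\sigma)\ge\frac2\pi(1-\frac{\pi\sigma}2)\ge\frac2\pi\cdot\frac35$. For $\omega$ in the upper half-plane, the argument of $D$ therefore has real part at least $\varepsilon_1-\frac53(\varepsilon_1+\varepsilon^2)\ge-\varepsilon$. Its imaginary part has modulus at most $h$. So $f$ is holomorphic and bounded, by Eq. (13).

Lemma A.1(b) and Eqs. (11)–(13) give
$$f(i\sigma)\ge\varepsilon^2,\qquad|f(t)|\le\delta\ \ (|t|>1),\qquad|f(t)|\le4e^{J_+h^2t^2/2}\ \ (|t|<1).$$

**Step 3: the Poisson inequality.** We have
$$\frac1\pi\int_{|t|>1}\frac{\sigma\,dt}{t^2+\sigma^2}=\frac2\pi\arctan\sigma,\qquad\frac1\pi\int_{-1}^1\frac{\sigma t^2\,dt}{t^2+\sigma^2}=\sigma\psi(i\sigma).$$
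Thus Eq. (4) shows that $\delta>0$ and
$$\frac2\pi\arctan\sigma\cdot\log\frac1\delta\le\log\frac4{\varepsilon^2}+\frac{\sigma J_+(\varepsilon_1+\varepsilon^2)^2}{2\psi(i\sigma)}.$$

Using $\arctan\sigma\ge\sigma(1-\sigma^2/3)$ and the lower bound on $\psi(i\sigma)$, we get
$$\log\frac1\delta\le\frac{\pi^2}{8}\Lambda(1+C\varepsilon+C\sigma)+\frac{C\log(1/\varepsilon)}{\sigma}.$$
Substituting the value of $\sigma$ completes the proof. □

### A.4 Proof of Proposition 5.3

The clipped reward has bias $\mathbb E(-Y(J))_+\le\mathbb E|Y(J)-\rho|\le\sqrt{L/J}$, by Eq. (6).

For the lower bound, define $P$ as in A.3, and let $\ell(\zeta)$ be the product of the feedback weights along a log. For real $\zeta\ge0$,
$$(\log\ell)''\ge-\sum_t\frac{p_t}{(1-p_t)^2}\ge-LJ.$$
With $z=(LJ)^{-1/2}\le1$, this implies $\ell(z)^2\le e\,\ell(0)\ell(2z)$. Since $r\ge0$, Cauchy–Schwarz gives $P(z)^2\le e\,P(0)P(2z)$.

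Suppose the bias were at most $z/30$. Then $P(z)\ge7z/15$, $P(0)\le z/30$ and $P(2z)\le61z/30$. This would give $196\le61e$, which is false. □
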